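# Compressive spectral collocation for the diffusion equation: general coefficients and fewer than $2^ds$ points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral collocation approximates the solution of a diffusion equation on the $d$-dimensional cube by an $s$-sparse sine expansion, using random collocation points. Its existing analysis requires a nearly constant diffusion coefficient and about $2^ds$ points. We remove the first restriction and show that recovery needs exponentially fewer points whenever $s\le e^{O(d)}$. For uniform random points, and up to lower-order factors, the sample complexity is $2^ds\exp(-\Theta(ds^{-2/(d-1)}))$. When $s=e^{o(d)}$ it is $(\pi/2+o(1))^d$, and the base $\pi/2$ is sharp. By contrast, the classical restricted isometry property does require of order $2^ds$ random points. We also show that no choice of points avoids exponential growth in $d$.

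## 1 Introduction

Compressive sensing (CS) reconstructs vectors with few significant entries from few linear measurements. Brugiapaglia [3] applied this idea to the problem
$$-\nabla\cdot(\eta\nabla u)=F\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$
His method expands $u$ in $N=n^d$ products of sines and imposes the equation at $m$ random points of a uniform grid. The main theorem of [3] says that, with high probability, the scaled collocation matrix has the restricted isometry property (RIP) of order $s\gtrsim 2^d\ln N$ if
$$\eta_{\max}\sum_{k=1}^d\|\partial_k\eta\|_{L^\infty}<\frac\pi2\,\eta_{\min}^2\qquad\text{and}\qquad m\gtrsim 2^ds\ln^3(s)\ln N. \tag{2}$$
The purpose of the RIP is to guarantee that every coefficient vector $x$ is reconstructed with error
$$\|x-\hat x\|_2\le C_0\,\sigma_s(x)_1/\sqrt s, \tag{3}$$
where $\sigma_s(x)_1$ is the $\ell^1$ distance from $x$ to the $s$-sparse vectors. Both conditions in (2) deteriorate with the dimension. This paper improves both.

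### 1.1 Main contributions

1. In Proposition 4 and Theorem 5(i), we prove the RIP for every positive $\eta\in C^1(\overline\Omega)$. This holds on all sufficiently fine grids, and for all $n$ if the points are uniform in $\Omega$. On every grid, $\max|\nabla\ln\eta|<\pi\sqrt d$ suffices. This confirms the conjecture in [3] that the first condition in (2) is suboptimal.

2. In Theorem 5(ii), we prove the lower restricted isometry inequality with $2^ds$ replaced by $2^ds\exp(-c\,d\,s^{-2/(d-1)})$. This applies to uniform points, and to the grid of [3] when $n$ is even.

3. In Theorem 8, we prove a two-sided restricted isometry in $L^1$ from $(\pi/2)^d(d/\ln s)^{O(\ln s)}\ln N$ uniform points, for $\ln s\le cd$ and up to a factor polynomial in $d$, $\eta_{\max}/\eta_{\min}$ and $\max|\nabla\ln\eta|$. Both this result and the previous one imply (3) with $C_0=1$ (Corollary 9).

4. In Theorem 10, we prove matching lower bounds for uniform random points, already for $\eta=1$. In Theorem 11, we prove an exponential lower bound for arbitrary points.

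For the Poisson equation with uniform random points, large $n$, and $s$ above a constant, the outcome is as follows. Factors polynomial in $d$, $\ln s$ and $\ln N$ are omitted.

| Property | Necessary and sufficient $m$ |
|---|---|
| RIP of order $s$ | $2^ds$ |
| Guarantee (3) | $2^ds\exp(-\Theta(ds^{-2/(d-1)}))$ |
| Guarantee (3), $\ln s\le cd$ | $(\pi/2)^d(d/\ln s)^{\Theta(\ln s)}$ |

### 1.2 Literature review

The general theory behind (2) was sharpened by Brugiapaglia, Dirksen, Jung and Rauhut [5] and by Adcock, Brugiapaglia and Gupta [1]. For a system with uniform bound $K$ and lower Riesz constant $a$, Theorem 2.5 of [1] gives (3) from $m\gtrsim (K^2s/a)\ln^2(2K^2s/a)\ln N$ samples. Burstein, Iosevich and Krause [6] removed a logarithm for flat orthogonal matrices. For products of sines $K^2/a=2^d$, so these advances leave the exponential factor unchanged. We use their predecessor [5] as a tool and do not improve its logarithms.

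The factor $2^d$ can be avoided by changing the problem. Wang and Brugiapaglia [14] and Brugiapaglia, Dexter, Karam and Wang [4] use periodic boundary conditions and complex exponentials, with smallness conditions on the variation of the coefficient. Weighted $\ell^1$ minimization [11] restricts the admissible supports. We keep Dirichlet conditions and arbitrary supports.

It is known that recovery can be cheaper than the RIP [7], and that lower bounds for random quadratic forms hold under weak tail assumptions [10]. Closest in spirit to Theorem 5(ii) is the work of Tran and Webster [13], who bypass the uniform bound for Legendre polynomials through a one-sided estimate and a common envelope. An envelope does not help for sines, since at a typical point some basis function is nearly maximal. We use instead that each individual function is rarely large. The use of the three-circle theorem in Lemma 6 is inspired by Moitra and Saks [9].

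### 1.3 Outline of the paper

Section 2 collects the CS tools and Section 3 describes the method. Section 4 contains the sufficient conditions and Section 5 the necessary ones. Section 6 lists what remains open.

## 2 Elements of compressive sensing

Throughout, $d,n\ge2$, $[n]=\{1,\dots,n\}$, and $\delta,\varepsilon\in(0,1)$. The letters $c,C$ denote positive universal constants, and $C_\delta=C\delta^{-2}\ln^2(2/\delta)$.

### 2.1 Restricted isometries and recovery

A matrix $A\in\mathbb R^{m\times N}$ has the RIP of order $s$ and constant $\delta$ if $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $s$-sparse $v$. We work on the larger cone
$$\mathcal C_s=\{v\in\mathbb R^N:\|v\|_1\le\sqrt s\,\|v\|_2\}.$$
Its role is explained by the following standard argument of Kashin and Temlyakov [8].

**Lemma 1.** *(i) Let $\|\cdot\|_*$ be a norm on $\mathbb R^m$ such that $\|v\|_2\le\Gamma\|Av\|_*$ on $\mathcal C_{16s}$. Let $\|Ax-b\|_*\le\zeta$, and let $\hat x$ minimize $\|v\|_1$ subject to $\|Av-b\|_*\le\zeta$. Then $\|x-\hat x\|_2\le\sigma_s(x)_1/\sqrt s+4\Gamma\zeta$.*

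*(ii) If some map $Ax\mapsto\hat x$ satisfies (3) for all $x$, then $\ker A\cap\mathcal C_{s'}=\{0\}$ for all $s'<s/C_0^2$.*

*Proof.* (i) Every $v$ satisfies $\|v\|_2\le\|v\|_1/(4\sqrt s)+\Gamma\|Av\|_*$. Take $v=\hat x-x$, and let $I$ index the $s$ largest entries of $x$. Minimality gives $\|v_{I^c}\|_1\le\|v_I\|_1+2\sigma_s(x)_1$, so $\|v\|_1\le2\sqrt s\|v\|_2+2\sigma_s(x)_1$. Since $\|Av\|_*\le2\zeta$, the claim follows.

(ii) The map sends $0$ to $0$, so $\|v\|_2\le C_0\|v\|_1/\sqrt s$ on $\ker A$. ∎

### 2.2 Concentration estimates

Let $X^1,\dots,X^m$ be independent copies of a random vector $X\in\mathbb R^N$. The next result is [5, Theorem 1.1], in the corrected form given in [1, Theorem 2.6], after rescaling $\delta$.

**Theorem 2.** *Suppose $\|X\|_\infty\le K$. Let $T$ be a set on which $\|v\|_1^2\le S$ and $\mathbb E\langle X,v\rangle^2\le2$, where $K^2S\ge1$. If*
$$m\ge C_\delta K^2S\big(\ln^2(2K^2S/\delta)\ln N+\ln(2/\varepsilon)\big),$$
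*then $\sup_{v\in T}\big|\frac1m\sum_i\langle X^i,v\rangle^2-\mathbb E\langle X,v\rangle^2\big|\le\delta$ with probability at least $1-\varepsilon$.*

We also need a standard estimate for first moments.

**Lemma 3.** *Suppose $\|X\|_\infty\le1$ and $\mathbb EX_j^2\le\sigma^2$ for all $j$. Put $t=\ln(2N/\varepsilon)$. With probability at least $1-\varepsilon$,*
$$W:=\sup_{\|v\|_1\le1}\Big|\frac1m\sum_i|\langle X^i,v\rangle|-\mathbb E|\langle X,v\rangle|\Big|\le C\Big(\sigma\sqrt{\frac tm}+\frac tm\Big).$$

*Proof.* Symmetrization and contraction [2, Chapter 11] give $\mathbb EW\le4\,\mathbb E\|\frac1m\sum_i\xi_iX^i\|_\infty$, with independent random signs $\xi_i$. By Bernstein's inequality and a union bound, this is at most $C(\sigma\sqrt{t/m}+t/m)$. The variables $|\langle X,v\rangle|$ lie in $[0,1]$ and have variance at most $\sigma^2$. Bousquet's inequality [2, Theorem 12.5] therefore gives $W\le2\mathbb EW+\sigma\sqrt{2t/m}+2t/m$ with probability at least $1-e^{-t}$. ∎

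## 3 Compressive spectral collocation

Let $F\in C(\overline\Omega)$ and let $\eta\in C^1(\overline\Omega)$ be positive. With $|\cdot|$ the Euclidean norm, set
$$G=\max_{\overline\Omega}|\nabla\ln\eta|,\qquad\gamma=\frac G{\pi\sqrt d},\qquad\kappa=\frac{\eta_{\max}}{\eta_{\min}}.$$
Dividing (1) by $\eta$ gives $\mathcal Lu=F/\eta$, where $\mathcal Lu=-\Delta u-\nabla\ln\eta\cdot\nabla u$.

### 3.1 The spectral basis and the collocation points

For $j\in[n]^d$ and $v\in\mathbb R^N$, define
$$\phi_j(z)=\prod_{k=1}^d\sin(\pi j_kz_k),\qquad\psi_j=\frac{\phi_j}{\pi^2|j|^2},\qquad u_v=\sum_jv_j\psi_j,\qquad f_v=-\Delta u_v=\sum_jv_j\phi_j.$$
Then $\|f_v\|_{L^2}=2^{-d/2}\|v\|_2$ and $\|\phi_j\|_{L^1}=(2/\pi)^d$. We write $\mathbf 1=(1,\dots,1)$.

We consider two measures $\nu$ on $\Omega$, each of total mass $\theta\le1$.

- *Grid sampling:* $\nu$ gives mass $(n+1)^{-d}$ to each point $l/(n+1)$, $l\in[n]^d$.
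- *Continuous sampling:* $\nu$ is Lebesgue measure.

### 3.2 The compressive approach

For points $z^1,\dots,z^m\in\Omega$, let
$$A_{ij}=\sqrt{2^d\theta/m}\;\mathcal L\psi_j(z^i).\tag{4}$$
On the grid this is the matrix of [3], up to sign, with row $i$ divided by $\eta(z^i)$. That division preserves the kernel and changes $\|Av\|_2$ by a factor between $1/\eta_{\max}$ and $1/\eta_{\min}$.

**Algorithm 1.** *Inputs:* $n$, $m$, $p\in\{1,2\}$, and a tolerance $\zeta\ge0$.

1. Draw $z^1,\dots,z^m$ independently from $\nu/\theta$.
2. Let $\hat x$ minimize $\|v\|_1$ subject to
$$\operatorname{res}_p(v):=\Big(\frac1m\sum_i\big|(\mathcal Lu_v-F/\eta)(z^i)\big|^p\Big)^{1/p}\le\zeta.$$

*Output:* $u_{\hat x}$.

We use $\ell^1$ minimization in place of the orthogonal matching pursuit of [3] because, by Lemma 1, it needs no upper bound on $Av$.

## 4 Theoretical analysis

### 4.1 Restricted isometry property

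We begin with the spectrum of $\mathbb EA^TA$. Let $\omega$ be the modulus of continuity of $\nabla\eta$, and let $\|\eta\|_{C^1}=\eta_{\max}+\max|\nabla\eta|$. Put
$$\alpha_n=\omega(1/n)+2\|\eta\|_{C^1}/\sqrt n$$
for grid sampling, and $\alpha_n=0$ for continuous sampling.

**Proposition 4.** *Let*
$$r=\max\Big\{0,\ 1-\gamma,\ \frac{1-G\sqrt{\alpha_n/\eta_{\min}}}{1+\kappa\gamma}\Big\}^2,\qquad R=(1+\gamma)^2.$$
*Then $r\|v\|_2^2\le2^d\|\mathcal Lu_v\|_{L^2(\nu)}^2\le R\|v\|_2^2$ for all $v$. For continuous sampling, $r>0$ always. For grid sampling, $r>0$ for all large $n$, and for all $n$ if $G<\pi\sqrt d$.*

*Proof.* Write $u=u_v$, and let $\|\cdot\|$ and $\|\cdot\|_\nu$ be the norms of $L^2(\Omega)$ and $L^2(\nu)$. The trapezoidal rule with step $h=1/(n+1)$ is exact for cosine polynomials of degree $2n$. Hence $\|u\|_\nu=\|u\|$ and $\|\Delta u\|_\nu=\|\Delta u\|$. Dropping the boundary nodes gives $\|\nabla u\|_\nu\le\|\nabla u\|$. The first Dirichlet eigenvalue is $\pi^2d$, so
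$$\big|\|\mathcal Lu\|_\nu-\|\Delta u\|\big|\le G\|\nabla u\|\le\gamma\|\Delta u\|.\tag{5}$$
This proves the bounds involving $1\pm\gamma$. For the remaining one, we claim that
$$\int\eta\,u\,\mathcal Lu\,d\nu\ge\eta_{\min}\|\nabla u\|^2-\alpha_n\|\Delta u\|^2.\tag{6}$$
For Lebesgue measure this is integration by parts. For the grid, let $a$ and $w$ be the restrictions of $\eta$ and $u$ to a grid line, scaled so that $\|w''\|_{L^2(0,1)}=1$. We bound the quadrature error for $(aw')'w=a'w'w+(aw)w''$.

Since $\|w'w\|_{L^\infty}\le1$ and $\|(w'w)'\|_{L^1}\le1$, the error for the first term is at most $\omega(h)+h\|\eta\|_{C^1}$.

For the second term, expand $aw=\sum_{l\ge1}c_l\sin(\pi lt)$. The terms with $l\le n$ are integrated exactly against $w''$. The remainder is orthogonal to $w''$ and is uniformly bounded by
$$\sum_{l>n}|c_l|\le\frac{\sqrt2}{\pi\sqrt n}\|(aw)'\|_{L^2}\le\frac{\|\eta\|_{C^1}}{\sqrt n}.$$
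The discrete $L^1$ norm of $w''$ is at most $1$, so the same quantity bounds this error.

Undoing the scaling, the quadrature of $-(aw')'w$ is at least $\eta_{\min}\|w'\|_{L^2}^2-\alpha_n\|w''\|_{L^2}^2$. Sum over the lines in direction $k$, using exactness in the other variables, and then over $k$. Since $\sum_k\|\partial_k^2u\|^2\le\|\Delta u\|^2$, we obtain (6).

The left side of (6) is at most $\eta_{\max}\|\mathcal Lu\|_\nu\|\nabla u\|/(\pi\sqrt d)$. Solving the quadratic inequality gives
$$G\|\nabla u\|\le\kappa\gamma\|\mathcal Lu\|_\nu+G\sqrt{\alpha_n/\eta_{\min}}\,\|\Delta u\|.$$
Inserting this into the first inequality of (5) completes the proof. ∎

The saving over $2^ds$ is measured by
$$\beta_d(x)=(d-1)\,x^{-2/(d-1)}.$$

**Theorem 5.** *Suppose $r>0$, let $s\ge1$, and put $M=32Rs/(\delta r)$.*

*(i) If $m\ge C_\delta\frac Rr\,2^ds\,\big(\ln^2(2^dM)\ln N+\ln(2/\varepsilon)\big)$, then with probability at least $1-\varepsilon$,*
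$$(1-\delta)\,r\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)R\|v\|_2^2\qquad\forall v\in\mathcal C_s.\tag{7}$$
*In particular, a multiple of $A$ has the RIP of order $s$.*

*(ii) Use continuous sampling, or grid sampling with $n$ even. The lower inequality in (7) holds with probability at least $1-\varepsilon$ as soon as*
$$m\ge C_\delta\frac Rr\;2^d\,e^{-\beta_d(M)/18}\,s\,\big(\ln^2(M)\ln N+\ln(2/\varepsilon)\big).\tag{8}$$

*Proof.* Put $Y_j=\mathcal L\psi_j/(1+\gamma)$ and $Y_v=\sum_jv_jY_j$. Since $|j|\ge\sqrt d$,
$$|Y_j|\le\frac1{1+\gamma}|\phi_j|+\frac\gamma{1+\gamma}\Big(\sum_k\frac{j_k^2}{|j|^2}\Big(\frac{\partial_k\phi_j}{\pi j_k}\Big)^2\Big)^{1/2}\le1.\tag{9}$$
Let $S=2^dsR/r$ and $T=\{v\in\mathcal C_s:\mathbb EY_v^2=1\}$, where expectations refer to $\nu/\theta$. Proposition 4 gives $\|v\|_1^2\le\theta S$ on $T$. By the same proposition and homogeneity, it suffices to compare $\frac1m\sum_iY_v(z^i)^2$ with $1\pm\delta$ on $T$. Theorem 2 with $K=1$ proves (i). We prove (ii) in three steps.

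*Step 1: each $Y_j$ is rarely large.* For $q\in\mathbb N$ and $a\in[n]$,
$$\int_0^1\sin^{2q}(\pi at)\,dt=4^{-q}\binom{2q}q\le(\pi q)^{-1/2}.$$
On the grid, put $n'=(n+1)/\gcd(a,n+1)$. The binomial expansion gives
$$\frac1{n+1}\sum_{l=1}^n\sin^{2q}\frac{\pi al}{n+1}=4^{-q}\sum_{h\in\mathbb Z}(-1)^{hn'}\binom{2q}{q+hn'}\le4^{-q}\binom{2q}q.$$
Indeed, $n'$ is odd, so the terms with $h\ge1$ alternate in sign and are nonincreasing in size.

By (9) and convexity, $Y_j^{2q}$ is at most a convex combination of $\phi_j^{2q}$ and the functions $(\partial_k\phi_j/(\pi j_k))^{2q}$. Each of these contains at least $d-1$ sine factors. Hence $\int Y_j^{2q}d\nu\le(\pi q)^{-(d-1)/2}$.

Take $\tau=e^{-\beta_d(M)/18}$ and $q=\lceil(4e/\pi)M^{2/(d-1)}\rceil\le4.5\,M^{2/(d-1)}$. Then $\tau^{-2q}\le e^{(d-1)/2}$, and Markov's inequality yields
$$\mathbb P(|Y_j|>\tau)\le p_0:=\frac{2^{1-d}}{\theta M}.$$
By the choice of $M$,
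$$p_0\|v\|_1^2\le\delta/16\qquad\forall v\in T.\tag{10}$$

*Step 2: the truncated system.* Let $\bar Y_j=Y_j1_{\{|Y_j|\le\tau\}}$ and $Z_j=Y_j-\bar Y_j$, and define $\bar Y_v,Z_v$ by linearity. We have $|Y_v^2-\bar Y_v^2|\le2\|v\|_1|Z_v|$ and $\mathbb E|Z_v|\le p_0\|v\|_1$. Thus $|\mathbb E\bar Y_v^2-1|\le\delta/8$ on $T$.

We apply Theorem 2 to $(\bar Y_j)_j$ with $K=\tau$ and accuracy $\delta/4$. Here $\tau^2S\ge e^{-(d-1)/9}2^d\ge1$. The required number of samples follows from (8), because
$$\tau\ln^2(2^dM)\le C\ln^2M.$$
This is clear if $M\ge2^{d-1}$, and otherwise it follows from $\tau\le e^{-(d-1)/72}$. So, with probability at least $1-\varepsilon/2$,
$$\frac1m\sum_i\bar Y_v(z^i)^2\ge1-\frac{3\delta}8\qquad\forall v\in T.$$

*Step 3: restoring the large entries.* Let $N_j=\#\{i:|Y_j(z^i)|>\tau\}$ and $t=\ln(2N/\varepsilon)$. Since $\mathbb Ee^{N_j}\le e^{2mp_0}$, we have $\max_jN_j\le2mp_0+t$ with probability at least $1-\varepsilon/2$. Pointwise,
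$$Y_v^2\ge\bar Y_v^2-2|\bar Y_v||Z_v|\ge\bar Y_v^2-2\tau\|v\|_1\sum_j|v_j|1_{\{|Y_j|>\tau\}}.$$
On both events, (10) gives for all $v\in T$
$$\frac1m\sum_iY_v(z^i)^2\ge1-\frac{3\delta}8-2\tau\|v\|_1^2\Big(2p_0+\frac tm\Big)\ge1-\frac{5\delta}8-\frac{2\tau St}m.$$
By (8), the last term is at most $\delta/4$. ∎

The saving in (8) is exponential in $d$ whenever $M\le e^{O(d)}$. The parity assumption cannot be dropped. If $n$ is odd and $\eta=1$, the column $j=\frac{n+1}2\mathbf 1$ of $A$ is zero with probability at least $1-m\big(\frac{n+1}{2n}\big)^d$.

**Example.** The first condition in (2) implies $G<\pi/2$, whereas $G<\pi\sqrt d$ now suffices on every grid. For $\eta(z)=1+w^Tz$ with $w\ge0$, condition (2) requires $\|w\|_1<0.85$. Proposition 4 allows $w=\mathbf 1$, for which $\|w\|_1=d$, with $R/r<4$ for all $n$ and $d$.

### 4.2 Restricted isometry in $L^1$

The base $\pi/2$ is the ratio of the $L^\infty$ and $L^1$ norms of a sine. The next lemma shows that combinations of the $\phi_j$ with coefficients in $\mathcal C_s$ cannot cancel much in $L^1$.

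**Lemma 6.** *Let $2\le s\le2^d$ and $\ell=\log_2s$. Every $v\in\mathcal C_s$ satisfies*
$$\|v\|_1\le(2ed/\ell)^\ell\,(\pi/2)^d\,\|f_v\|_{L^1}.$$

*Proof.* Let $v\ne0$. Since $\|v\|_1^2\le s\|v\|_2^2\le s\|v\|_1\|v\|_\infty$, some $j$ has $|v_j|\ge\|v\|_1/s$. For $t\in\mathbb C$, define
$$g_t(y)=2(1-t)\sin y+\frac{\pi t}2\operatorname{sgn}(\sin y)=2\sin y+2t\sum_{a=3,5,\dots}\frac{\sin ay}a,$$
and consider the polynomial
$$P(t)=\int_\Omega f_v(z)\prod_kg_t(\pi j_kz_k)\,dz.$$
The integral $\int_0^1g_t(\pi j_ky)\sin(\pi ly)\,dy$ equals $1$ if $l=j_k$, equals $t/a$ if $l=aj_k$ with $a\ge3$ odd, and vanishes otherwise. Hence $P(0)=v_j$, and $|P(t)|\le\|v\|_1$ for $|t|\le3$. In particular, this bound holds on the circle $|t-1|=2$.

On the other hand, for almost every $y$,
$$|g_t(y)|=\Big|\frac\pi2+(1-t)\Big(2|\sin y|-\frac\pi2\Big)\Big|\le\frac\pi2\big(1+|t-1|\big).$$
On the circle $|t-1|=\ell/d\le1$, this gives $|P(t)|\le B:=e^\ell(\pi/2)^d\|f_v\|_{L^1}$.

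Apply Hadamard's three-circle theorem with center $1$ and radii $\ell/d$, $1$, $2$. It gives
$$\|v\|_1/s\le|P(0)|\le B^\vartheta\|v\|_1^{1-\vartheta},\qquad1/\vartheta=\log_2(2d/\ell).$$
Thus $\|v\|_1\le s^{1/\vartheta}B=(2d/\ell)^\ell B$. ∎

To pass from $\Delta$ to $\mathcal L$, we need an $L^1$ estimate with no exponential loss in $d$.

**Lemma 7.** *For all $v$, $\ \|f_v\|_{L^1}\le(2+\kappa dG^2/2)\,\|\mathcal Lu_v\|_{L^1}$.*

*Proof.* Write $u=u_v$. We use Talenti's comparison theorem [12]. If $u\in H_0^1(\Omega)$ solves $-\nabla\cdot(a\nabla u)=g\in L^2(\Omega)$ with bounded $a\ge1$, then $u^*\le w$, where $-\Delta w=g^*$ with zero boundary values on the ball of volume $|\Omega|$. The star denotes symmetric decreasing rearrangement of the modulus.

This ball has radius $\rho\le\sqrt d/2$, so
$$\int w=\int g^*(z)\,\frac{\rho^2-|z|^2}{2d}\,dz\le\frac18\|g\|_{L^1}.$$
Taking $a=\eta/\eta_{\min}$ gives $\|u\|_{L^1}\le\frac\kappa8\|\mathcal Lu\|_{L^1}$.

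Now regard $u$ as a $2$-periodic function on $\mathbb R^d$. The functions $|u|$, $|\nabla u|$ and $|\Delta u|$ are even in each variable. The heat kernel $p_t$ satisfies $\int|\nabla p_t|\le\sqrt{d/(2t)}$, and $u=p_t*u-\int_0^tp_{t'}*\Delta u\,dt'$. Therefore
$$\|\nabla u\|_{L^1}\le\sqrt{d/(2t)}\,\|u\|_{L^1}+\sqrt{2dt}\,\|\Delta u\|_{L^1}.$$
We may assume $G>0$ and take $t=1/(8dG^2)$. Then
$$\|\Delta u\|_{L^1}\le\|\mathcal Lu\|_{L^1}+G\|\nabla u\|_{L^1}\le\|\mathcal Lu\|_{L^1}+2dG^2\|u\|_{L^1}+\tfrac12\|\Delta u\|_{L^1},$$
and the claim follows. ∎

**Theorem 8.** *Use continuous sampling, with any positive $\eta\in C^1(\overline\Omega)$. Let $2\le s\le2^d$, $\ell=\log_2s$, and*
$$H=(1+\gamma)(2+\kappa dG^2/2)(2ed/\ell)^\ell.$$
*Then $\|v\|_1\le H(\pi/2)^d\|\mathcal Lu_v\|_{L^1}$ on $\mathcal C_s$. Moreover, if*
$$m\ge C\Big[\frac H\delta\Big(\frac\pi2\Big)^d+\frac{H^2}{\delta^2}\Big(\frac{\pi^2}8\Big)^d\Big]\ln\frac{2N}\varepsilon,\tag{11}$$
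*then with probability at least $1-\varepsilon$,*
$$(1-\delta)\|\mathcal Lu_v\|_{L^1}\le\frac1m\sum_i|\mathcal Lu_v(z^i)|\le(1+\delta)\|\mathcal Lu_v\|_{L^1}\qquad\forall v\in\mathcal C_s.$$

*Proof.* Let $Y_j$ be as in (9). Lemmas 6 and 7 give $\|v\|_1\le H(\pi/2)^d\,\mathbb E|Y_v|$ on $\mathcal C_s$, which implies the first claim.

We have $|Y_j|\le1$, and Proposition 4 gives $\mathbb EY_j^2\le2^{-d}$. By Lemma 3 and (11), with probability at least $1-\varepsilon$,
$$\Big|\frac1m\sum_i|Y_v(z^i)|-\mathbb E|Y_v|\Big|\le\frac\delta H\Big(\frac2\pi\Big)^d\|v\|_1\qquad\forall v.$$
On $\mathcal C_s$ the right side is at most $\delta\,\mathbb E|Y_v|$. ∎

Suppose that $\delta$ is fixed and that $\ln s$, $\ln\kappa$ and $\ln(1+G)$ are $o(d)$. Then $H=e^{o(d)}$. Since $\pi^2/8<\pi/2$, condition (11) becomes $m\ge(\pi/2+o(1))^d\ln(2N/\varepsilon)$.

### 4.3 Recovery guarantees

**Corollary 9.** *Take $\delta=1/2$, and replace $s$ by $16s$ in the hypotheses of Theorem 5 (if $p=2$) or Theorem 8 (if $p=1$). With probability at least $1-\varepsilon$, the following holds for all $F$, all $\zeta$, and all $x$ with $\operatorname{res}_p(x)\le\zeta$. Algorithm 1 returns $\hat x$ with*
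$$\|x-\hat x\|_2\le\frac{\sigma_s(x)_1}{\sqrt s}+\Gamma_p\frac\zeta{\|\phi_{\mathbf 1}\|_{L^p}},\qquad\Gamma_2=4\sqrt{2/r},\quad\Gamma_1=8H.$$

*Proof.* For $v\in\mathcal C_{16s}$, the respective theorem gives
$$\|v\|_2\le\frac{\Gamma_p}{4\|\phi_{\mathbf 1}\|_{L^p}}\Big(\frac1m\sum_i|\mathcal Lu_v(z^i)|^p\Big)^{1/p}.$$
Apply Lemma 1(i). ∎

On the grid, $r>0$ implies that collocation at all $N$ points has a unique solution $x^{\rm full}$. Its residual vanishes, so with $\zeta=0$ we obtain (3) for $x^{\rm full}$ with $C_0=1$. This is the estimate discussed in [3, Section 4.2], here for $\ell^1$ minimization and without the restriction $r/R>12/13$ needed there.

## 5 Lower bounds

In this section $\eta=1$. By Lemma 1(ii), a nonzero vector in $\ker A\cap\mathcal C_s$ rules out (3) at every order above $C_0^2s$, for every decoder.

### 5.1 Random points

**Theorem 10.** *Use continuous sampling, let $s\ge16$ be an integer, and let $n\ge1400\,m^2d^2+s$. Each of the following holds with probability at least $0.97$.*

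*(a) If $m\le2^ds/32$, then $A$ fails the RIP of order $s$ for every $\delta<1$.*

*(b) If $m\le2^de^{-3\beta_d(s/16)}s/6400$, then $\ker A\cap\mathcal C_s\ne\{0\}$.*

*(c) Let $0\le\ell\le d$ be an integer with $16^{\ell+1}\le s$. If $m\le\frac1{800}(\frac\pi2)^d(\frac d{26\ell})^{\ell/2}$, then $\ker A\cap\mathcal C_s\ne\{0\}$. For $\ell=0$, the last factor is read as $1$.*

*Proof.* Write $z^i=(\tilde z^i,y_i)\in(0,1)^{d-1}\times(0,1)$. We also use the notation $\phi_j$ for $j\in[n]^{d-1}$. We first identify two events, each of probability at least $0.99$.

*Interpolation in the last variable.* Let $V=(\sin\pi ay_i)_{i\in[m],a\in[n]}$. By orthogonality, each entry of $\frac2nVV^T-I$ has second moment at most $1/n$. So $\|\frac2nVV^T-I\|_F\le\frac12$, except with probability $4m^2/n$. On this event, every $\alpha\in\mathbb R^m$ can be written as $Vh$ with
$$\|h\|_2\le2\|\alpha\|_2/\sqrt n,\qquad\|h\|_1\le2\|\alpha\|_2.\tag{12}$$

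*A large basis function at each point.* For $t\in(0,1)$, Dirichlet's theorem gives a reduced fraction $l/q$ with $q\le n$ and $|t-l/q|\le1/(qn)$. Choose $a\in[q]$ with $al\equiv\lfloor q/2\rfloor\pmod q$. Then $at$ is within $2/q$ of $\frac12+\mathbb Z$, so $|\sin\pi at|\ge1-2\pi^2/q^2$.

This is at least $1-1/(2d)$ unless $q<7\sqrt d$, which happens on a set of $t$ of measure at most $14\sqrt d/n$. Hence, except with probability $14md^{3/2}/n$, for each $i$ there is $j^i\in[n]^{d-1}$ with
$$|\phi_{j^i}(\tilde z^i)|\ge1/2.\tag{13}$$

(a) On the first event, $\sum_a\sin^2(\pi ay_1)\ge n/4$, so the $s$ largest terms sum to at least $s/4$. By (13), the first row of $A$ has $s$ entries whose squares sum to at least $2^ds/(16m)\ge2$. Thus $\|Av\|_2^2\ge2$ for some $s$-sparse unit vector $v$.

(b) Let $L=\lfloor(s/16)^{1/(d-1)}\rfloor$, and consider the shifted Fejér–Korovkin polynomial
$$Q(t)=L^{-1/2}\sum_{|a|<L}(-1)^a\cos\Big(\frac{\pi a}{2L}\Big)e^{2\pi\mathrm iat}.$$
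Parseval's identity gives $\int_0^1Q^2=1$ and $\int_0^1\cos(2\pi t)Q^2\,dt=-\cos\frac\pi{2L}$. Since $y^{-2}\ln\cos y$ decreases on $(0,\pi/4]$,
$$\int_0^12\sin^2(\pi t)Q(t)^2dt=2\cos^2\frac\pi{4L}\ge2^{1-1/L^2}.$$
Define $w$ by $f_w(z)=\phi_{\mathbf 1}(z)\prod_{k<d}Q(z_k)$. It has at most $L^{d-1}\le s/16$ nonzero entries. Since $L\ge\frac12(s/16)^{1/(d-1)}$,
$$\|w\|_2^2\ge\max\{1,\ 2^{d-1}e^{-3\beta_d(s/16)}\}.$$

Put $\alpha_i=\sin(\pi y_i)\prod_{k<d}Q(z^i_k)$. Then $\mathbb E\|\alpha\|_2^2=m/2$, so $\|\alpha\|_2^2\le50m$ with probability at least $0.99$. Take $h$ from (12), and set $v=w-e_{\mathbf 1}\otimes h$, where $e_j$ denotes a coordinate vector. Then $Av=0$. Also $\|h\|_2\le1/2$, so $\|v\|_2\ge\|w\|_2/2$. Finally, the assumption on $m$ gives
$$\|v\|_1\le\tfrac14\sqrt s\,\|w\|_2+\sqrt{200m}\le\tfrac12\sqrt s\,\|w\|_2\le\sqrt s\,\|v\|_2.$$

(c) Choose disjoint sets $I_1,\dots,I_\ell\subseteq[d]$, each of size $L=\lfloor d/\ell\rfloor$. Put
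$$U_k=\frac{\sin3\pi z_k}{\sin\pi z_k}=4\cos^2(\pi z_k)-1,\qquad f_w=\phi_{\mathbf 1}\prod_{a=1}^\ell\Big(1-\frac3L\sum_{k\in I_a}U_k\Big).$$
For $\ell=0$, take $f_w=\phi_{\mathbf 1}$. In all cases $w_{\mathbf 1}=1$ and $\|w\|_1=4^\ell$.

Under the probability density $(\pi/2)^d\phi_{\mathbf 1}$, the variables $\cos\pi z_k$ are independent and uniform on $(-1,1)$. So $U_k$ has mean $1/3$ and variance $64/45$. The $\ell$ factors are therefore independent and centered, with variance at most $13/L\le26\ell/d$. It follows that
$$\|f_w\|_{L^1}\le(2/\pi)^d(26\ell/d)^{\ell/2}.$$
By Markov's inequality, $\sum_i|f_w(z^i)|\le1/8$ with probability at least $0.99$.

By (12), there are $h^i$ with $Vh^i=e_i$ and $\|h^i\|_1\le2$. Set
$$v=w-\sum_i\frac{f_w(z^i)}{\phi_{j^i}(\tilde z^i)}\;e_{j^i}\otimes h^i.$$
Then $Av=0$, and (13) gives $\|v-w\|_1\le1/2$. Hence $\|v\|_2\ge1/2$ and $\|v\|_1\le2\cdot4^\ell\le\sqrt s\,\|v\|_2$. ∎

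One value of $n$, of order $4^ds^2d^2$, covers all the values of $m$ in the theorem. For it, $\ln N=O(d^2+d\ln s)$. Thus (a), (b) and (c) match Theorem 5(i), Theorem 5(ii) and Theorem 8, respectively, in the sense of the table in Section 1.1.

### 5.2 Arbitrary points

**Theorem 11.** *Let $z^1,\dots,z^m$ be any points of $\Omega$. If $m\le\frac1{60}(\pi/\sqrt8)^d$ and $n\ge60md^3$, then the matrix (4) satisfies $\ker A\cap\mathcal C_9\ne\{0\}$.*

*Proof.* We work on $(\mathbb R/2\mathbb Z)^d$. Let $\|\cdot\|_W$ be the $\ell^1$ norm of the Fourier coefficients, so that $\|f_v\|_W=\|v\|_1$. Let $Z$ be the set obtained from the $z^i$ by all sign changes of coordinates.

*Step 1: a basis function that is small on $Z$.* Draw $j_1,\dots,j_d$ independently, with $\mathbb P(j_k=a)=\frac{2(d+1-a)}{d(d+1)}$ for $a\in[d]$. Positivity of the Fejér kernel gives $\mathbb E\cos(j_ky)\ge-1/d$ for all $y$. From
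$$|\sin y|=\frac2\pi-\frac4\pi\sum_{a\ge1}\frac{\cos2ay}{4a^2-1}$$
we get $\mathbb E|\sin j_ky|\le\frac2\pi(1+\frac1d)$. As $e^{1+\pi/2}<14$, we can fix $j\in[d]^d$ such that
$$\mu_i:=\prod_k\big(|\sin\pi j_kz^i_k|+1/d\big)\qquad\text{satisfies}\qquad\sum_i\mu_i\le14m(2/\pi)^d.$$

*Step 2: cancelling it near $Z$.* We use a classical cutoff construction. Let $B_\lambda=[-\lambda,\lambda]^d$, $\lambda=1/(8d^2)$, $\lambda'=\lambda/d$ and $D=Z+B_{\lambda+\lambda'}$. Define
$$h=|B_\lambda|^{-1}(\phi_j1_D)*1_{B_\lambda}.$$
On $Z+B_{\lambda'}$ we have $h=c_1\phi_j$, where $c_1=\prod_k\operatorname{sinc}(\pi j_k\lambda)\in[0.97,1]$ and $\operatorname{sinc}y=\sin(y)/y$. Moreover, $|\phi_j|\le\mu_i$ on each of the $2^d$ cubes of $D$ arising from $z^i$. By Cauchy–Schwarz and Parseval,
$$\|h\|_W\le\frac{\|\phi_j1_D\|_{L^2}}{|B_\lambda|^{1/2}}\le\Big(e\,2^d\sum_i\mu_i^2\Big)^{1/2}\le24m\Big(\frac{\sqrt8}\pi\Big)^d\le0.4.$$

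*Step 3: reducing the degree.* Put $J=2m$ and $q=\lfloor n/J\rfloor$. Each coordinate takes at most $J$ values on $Z$. We claim that, for $|a|>n$, the function $e^{\mathrm i\pi at}$ agrees at these values with a trigonometric polynomial of degree at most $n$ and $W$-norm at most $(4e|a|/n)^J$.

The argument is Newton interpolation, as in Turán's power sum method. By conjugation, assume $a>0$, and write $a=bq+a'$ with $0\le a'<q$. Then $J\le b\le2aJ/n$. Interpolate $\xi^b$ at the $J$ corresponding values of $\xi=e^{\mathrm i\pi qt}$, counted with repetition. The divided difference of order $l$ is a sum of $\binom bl$ unimodular monomials. So the coefficients of the interpolant have $\ell^1$ norm at most
$$\sum_{l<J}\binom bl2^l\le(2eb/J)^J\le(4ea/n)^J.$$
Multiplying by $e^{\mathrm i\pi a't}$ proves the claim.

Now convolve $c_1\phi_j-h$, in each variable, $J$ times with the uniform density on $[-\lambda'/J,\lambda'/J]$. The result vanishes on $Z$. In each variable, frequency $a$ is multiplied by $\chi_a=\operatorname{sinc}^J(\pi a\lambda'/J)$. We have $|\chi_a|\le1$ and
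$$|\chi_a|\Big(\frac{4e|a|}n\Big)^J\le\Big(\frac{64e\,md^3}{\pi n}\Big)^J\le1.$$
In the resulting Fourier series, replace each factor $e^{\mathrm i\pi az_k}$ with $|a|>n$ by its interpolant. We obtain a polynomial $c_1c_2\phi_j-\tilde h$, of degree at most $n$ in each variable, that vanishes on $Z$. Here $c_2=\prod_k\chi_{j_k}\in[0.97,1]$ and $\|\tilde h\|_W\le0.4$.

Take the real part, and then the odd part in each variable. These operations fix $\phi_j$, preserve vanishing on $Z$, and do not increase $\|\cdot\|_W$. They produce $f_v$ with $Av=0$, $|v_j|\ge0.5$ and $\|v\|_1\le1.4$. Hence $v\in\mathcal C_9$. ∎

## 6 Conclusions

Compressive spectral collocation needs no smallness assumption on the diffusion coefficient, provided the points are uniform in the cube or the grid is fine enough. With random points, the count $2^ds$ is necessary for the upper half of the RIP. Recovery needs exponentially fewer points when $s\le e^{O(d)}$, and the sharp base for subexponential sparsity is $\pi/2$.

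These savings are asymptotic in $d$ and concern the number of collocation points. The optimization problem still has $n^d$ unknowns.

Three questions remain open. For $s=e^{\sigma d}$ with fixed $\sigma>0$, we determine the exponent of the saving only up to a constant factor. For optimally placed points and subexponential sparsity, we show only that the best base lies between $\pi/\sqrt8\approx1.11$ and $\pi/2\approx1.57$. Finally, our lower bounds assume that $n$ is large, and the sharp base for fixed $n$ is not determined here.
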